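\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Sym}{\mathbb S}
\newcommand{\K}{\mathcal K}
\newcommand{\N}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\SO}{SO}

\title{Unavoidable Degeneracy: Lower Bounds for Spectral\\ Optimization Layers via Multiplier Rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dOPT reduction of \citet{yang} differentiates a conic optimization layer under nondegeneracy, strict complementarity and second-order sufficiency. These assumptions depend on the formulation, so one may hope to obtain them by rewriting the feasible set. We prove that for basic spectral layers this costs exponential size, even if the assumptions are required at only one input. For rank-$k$ PCA in dimension $n$, with $2\le k\le n-2$, every formulation by linear, second-order cone and semidefinite constraints of size below $\binom nk$ violates them at \emph{every} input. A formulation of size exactly $\binom nk$ satisfies them whenever the output is unique. For the nearest-rotation layer the exact threshold is $2^{n-1}$. The PCA lower bound extends to Ky Fan norms, and it loses at most a factor $n$ when arbitrary smooth convex constraints are allowed. For top-$n/2$ selection with Gaussian scores, the best conic formulation of size $m$ satisfies the assumptions with probability $2^{-\Theta(n\log\log m/\log m)}$, for $n^3\le m\le 2^{n/20}$.
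\end{abstract}

\section{Introduction}

An optimization layer maps an input $\theta$ to the solution of a convex program, and training needs the derivative of this map. \citet{yang} obtain it from an equality-constrained quadratic program built at the solution. Their method, dOPT, is worked out explicitly for smooth inequalities, second-order cones and positive semidefinite (PSD) cones. It assumes nondegeneracy, strict complementarity and the second-order sufficient condition (SOSC). The authors list weaker assumptions and other spectral cones as future work.

Reformulation is the obvious route to both. Many spectral sets are projections of small spectrahedra, and modeling tools rewrite problems in such conic forms automatically \citep{agrawal}. Semidefinite programs with generic data are nondegenerate and strictly complementary \citep{aho}, and each set has many formulations. One may therefore expect that some compact formulation falls under the existing reductions.

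Principal component analysis (PCA) is a natural test. The projector onto the top $k$ eigenvectors of a symmetric matrix $\theta$ maximizes $\ip{\theta,X}$ over the \emph{Fantope} \citep{ow},
\[
\F_{n,k}=\{X\in\Sym^n:\ 0\preceq X\preceq I,\ \tr X=k\}.
\]
This projector is analytic in $\theta$ when $\lambda_k(\theta)>\lambda_{k+1}(\theta)$. The displayed formulation is nevertheless degenerate, because the multiplier of the trace constraint can be anywhere in the eigengap. The defect involves a single scalar. We show that removing it requires increasing the size from $2n$ to $\binom nk$.

The reason is that a unique multiplier must be linear on each normal cone of the feasible set. Nearby normal cones of the Fantope overlap, and the overlaps force the multiplier to be one linear function of the input and the optimal value. Its determinant is then a polynomial equation for the optimal value, whose algebraic degree is $\binom nk$.

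\textbf{The contributions are as follows.}
\begin{itemize}[leftmargin=*]
\item We give a general lower bound on the size of a formulation that satisfies the dOPT assumptions at a single input (Theorem~\ref{thm:main}).
\item We determine the exact threshold for PCA and for rotations, and prove an exponential bound for Ky Fan norms. For PCA and Ky Fan norms we also treat nonlinear formulations, so every constraint type instantiated by \citet{yang} is covered (Theorem~\ref{thm:apps}).
\item For top-$k$ selection, the polyhedral analogue of PCA, we determine at $k=n/2$ the trade-off between size and the probability that the assumptions hold, up to a constant in the exponent (Theorem~\ref{thm:topk}).
\end{itemize}

\section{Related Work}

The sensitivity theory behind dOPT is developed by \citet{bs}. \citet{holmes} observe that tight semidefinite relaxations in robotics often have nonunique multipliers, and they differentiate such relaxations with a pseudoinverse. We ask when nonuniqueness is shared by all small formulations of a set.

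The closest earlier result is due to \citet{kw}, who study extensions of polytopes that are \emph{simple}, meaning linear formulations that are nondegenerate at every vertex. Among other bounds, they show that a simple extension of the hypersimplex needs $\binom nk$ facets. Our bounds allow curved sets and semidefinite or nonlinear constraints, and they assume regularity only at one input or at a small fraction of inputs. We know of no published bound of this kind.

Algebraic degree is a standard source of size bounds. \citet{spw} use it to show that $2^{n-1}$ is the optimal size for descriptions of $\conv\SO(n)$ and its polar \emph{without} auxiliary variables. With auxiliary variables, \citet{fs} prove that the size is at least $\sqrt{\log d}$, where $d$ is the degree of the boundary of the polar, and that this order is tight in general. For our sets, regularity raises the bound to $d$. The formulations attaining our thresholds are known: they come from exterior powers \citep{sss} and the spin representation \citep{spw}.

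Our notion of rigidity is a local analogue of Minkowski indecomposability of polytopes \citep{shephard,hps}. Its proof for the Fantope is an elementary local relative of the theorem of \citet{gleason}. The top-$k$ bound uses the anti-concentration inequality of \citet{halasz}, in the form given by \citet{fjz}.

\section{Preliminaries}

Let $B$ be a compact convex set in a Euclidean space. Its layer maps $\theta$ to a maximizer of $\ip{\theta,x}$ over $B$. The optimal value is the support function $\sigma(\theta)$, and the normal cone at $x\in B$ is $\N_B(x)=\{\theta:\ip{\theta,x}=\sigma(\theta)\}$. Eigenvalues are listed in decreasing order, and logarithms are binary.

\subsection{Formulations and Their Size}

A \emph{formulation} of $B$ is a program
\begin{equation}
\min_z\ -\ip{\theta,\psi(z)}\qquad\text{s.t.}\qquad G(z)\in\K,\quad h(z)=0,\tag{P}
\end{equation}
whose feasible set is mapped onto $B$ by $\psi$. The maps $\psi$ and $h$ are affine. The self-dual cone $\K$ is a product of half-lines, second-order cones and real PSD cones. The map $G$ is $C^2$, and $\ip{\mu,G(\cdot)}$ is concave for every $\mu\in\K$. The formulation is \emph{affine} if $G$ is affine.

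The \emph{size} $m\ge1$ counts $1$ for each half-line, $2$ for each second-order cone and $r$ for each $r\times r$ PSD cone. Variables, equations and the dimensions of second-order cones are not counted.

\subsection{Multipliers and Regularity}

By convexity, all optimal $z$ have the same set of KKT multipliers,
\[
M(\theta)=\{(\mu,\nu):\ \mu\in\K,\ \ \ip{\theta,\psi(z)}+\ip{\mu,G(z)}+\ip{\nu,h(z)}\le\sigma(\theta)\ \text{ for all }z\}.
\]
If $\theta,\theta'$ lie in a common normal cone and $a>0$, this formula gives
\begin{equation}\label{eq:super}
M(\theta)+M(\theta')\subseteq M(\theta+\theta'),\qquad M(a\theta)=aM(\theta).
\end{equation}
For an affine formulation, the left side of the inequality defining $M(\theta)$ must be constant. Hence $(\theta,\sigma(\theta),\mu,\nu)$ lies in the linear space
\[
V=\{(\theta,t,\mu,\nu):\ \ip{\theta,\psi(z)}+\ip{\mu,G(z)}+\ip{\nu,h(z)}=t\ \text{ for all }z\}
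\]
whenever $(\mu,\nu)\in M(\theta)$. Weak duality reads
\begin{equation}\label{eq:weak}
(\theta,t,\mu,\nu)\in V,\ \ \mu\in\K\quad\Longrightarrow\quad t\ge\sigma(\theta).
\end{equation}

A feasible $z$ is \emph{nondegenerate} if
\begin{equation}\label{eq:nondeg}
\mu\in\spn\N_\K(G(z)),\quad \nabla G(z)^T\mu+\nabla h^T\nu=0\quad\Longrightarrow\quad(\mu,\nu)=0.
\end{equation}
This is the dual form of the definition in \citet[Appendix A]{yang}. A formulation is \emph{regular at $\theta$} if some primal--dual solution satisfies nondegeneracy, strict complementarity and SOSC. The remaining dOPT assumption, $C^2$-cone reducibility, always holds for our cones $\K$. Nondegeneracy at an optimal point makes $M(\theta)$ a singleton. Regularity at $\theta$ makes $M$ single-valued on a neighborhood of $\theta$ (Lemma~\ref{lem:open}).

\section{Multiplier Rigidity}

This section bounds the size of a formulation with unique multipliers. The first step shows that uniqueness at one input spreads over a whole normal cone. Proofs are in Appendix~\ref{app:main}.

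\begin{lemma}\label{lem:linear}
Suppose $M(\theta_0)$ is a singleton for some $\theta_0\in\relint\N_B(x)$. Then there is a linear map $(\mu_x,\nu_x)$ on $\spn\N_B(x)$ with $M(\theta)=\{(\mu_x(\theta),\nu_x(\theta))\}$ for all $\theta\in\N_B(x)$. Moreover,
\begin{equation}\label{eq:slice}
\N_B(x)=\{\theta\in\spn\N_B(x):\ \mu_x(\theta)\in\K\}.
\end{equation}
\end{lemma}

These linear maps must agree wherever normal cones intersect. For an open ball $O$ of inputs, let $\N(O)$ be the union of the normal cones of $B$ whose relative interiors meet $O$.

\begin{definition}
A semialgebraic set $B$ is \emph{rigid} on a nonempty open set $\Theta$ of inputs if the following holds for every open ball $O\subseteq\Theta$. Each vector-valued semialgebraic map $y$ on $\N(O)$ that is linear on each of the cones forming $\N(O)$ satisfies
\[
y(\theta)=\Lambda(\theta,\sigma(\theta))
\]
on some open ball in $\N(O)$, with $\Lambda$ linear.
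\end{definition}

Let $\deg_\Theta\sigma$ be the least degree of a nonzero polynomial $\Phi(\theta,t)$ that vanishes on the graph of $\sigma$ over some open ball in $\Theta$ or in one of these sets $\N(O)$.

\begin{theorem}\label{thm:main}
Let $B$ be rigid on $\Theta$, and consider an affine formulation of size $m<\deg_\Theta\sigma$. It is regular at no $\theta\in\Theta$. Moreover, for almost every $\theta\in\Theta$ the set $M(\theta)$ is not a singleton, and every optimal $z$ is degenerate.
\end{theorem}

\textbf{Remarks.}
(\textit{i}) Under strict complementarity, condition~\eqref{eq:nondeg} says that the constraint rows of the dOPT linear system are independent. So for almost every input that system is singular at every strictly complementary solution. The conclusion of \citet[Theorem 4.1]{yang} also involves a single-valued dual solution map. No weakening of its hypotheses can provide one for these formulations.

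\smallskip
(\textit{ii}) The theorem has a counterpart for epigraph cones. Suppose $\sigma(\theta)\le t$ holds exactly when $\mathcal A(\theta,t,w)\in\K$ for some $w$, where $\mathcal A$ is linear. The sets of $w$ that are feasible at $t=\sigma(\theta)$ are nonempty and satisfy~\eqref{eq:super}. The same proof, with $D=\{(\theta,t):\mathcal A(\theta,t,\Lambda(\theta,t))\in\K\}$, shows that $w$ is nonunique for almost every $\theta\in\Theta$ when $m<\deg_\Theta\sigma$.

\smallskip
(\textit{iii}) Some hypothesis such as rigidity is necessary. Generic spectrahedra give regular programs, and their support functions can have degree $2^{\Omega(m^2)}$ \citep{aho,fs}.

\section{Applications to PCA, Ky Fan Norms, and Rotations}\label{sec:apps}

The following theorem collects the consequences for three spectral layers. Sections~\ref{sec:pca}--\ref{sec:rot} derive its rows from lemmas proved in Appendix~\ref{app:apps}.

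\begin{theorem}\label{thm:apps}
Let $2\le k\le n-2$ and $n'\ge n$ in the first two rows, and $n\ge3$ in the last.
\begin{center}\upshape\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llccc}
\toprule
& & \multicolumn{2}{c}{Lower bound} & Upper\\[-1ex]
Layer & Feasible set $B$ & Affine & General & bound\\
\midrule
PCA & $\F_{n,k}$ & $\binom nk$ & $\binom{n-2}{k-1}$ & $\binom nk$\\
Ky Fan & $\{X\in\R^{n'\times n}:\|X\|_2\le1,\ \|X\|_*\le k\}$ & $\binom nk$ & $\binom{n-2}{k-1}$ & $\binom{n+n'}k$\\
Rotation & $\conv\SO(n)$ & $2^{n-1}$ & -- & $2^{n-1}$\\
\bottomrule
\end{tabular}
\end{center}
A formulation smaller than the applicable lower bound is regular at no input. If it is affine, then $M(\theta)$ also fails to be a singleton for almost every $\theta$. An affine formulation of the size in the last column is regular at every input whose maximizer over $B$ is unique.
\end{theorem}

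The two lower bounds differ by the factor $n(n-1)/(k(n-k))$, which is at most $n$, and is below $4$ when $k=n/2$.

All three upper bounds come from one construction. If $\sigma(\theta)=\lambda_1(\mathcal A(\theta))$ for a linear map $\mathcal A$ into $\Sym^m$, then $B$ has an affine formulation of size $m$ that is regular whenever this eigenvalue is simple (Lemma~\ref{lem:upper}).

\subsection{Principal Component Analysis}\label{sec:pca}

The support function of $\F_{n,k}$ is $s_k=\lambda_1+\dots+\lambda_k$. To cover Ky Fan norms as well, consider any compact convex $B\subset\Sym^n$ such that
\begin{equation}\label{eq:class}
\F_{n,k}\subseteq B\qquad\text{and}\qquad\sigma=s_k\ \text{ on }\Sym^n_+.
\end{equation}
For a $k$-dimensional subspace $L$ with orthogonal projector $P_L$, write $N_L=\N_B(P_L)$. Every matrix in $N_L$ has $L$ as a top-$k$ eigenspace, and $N_L$ contains all PSD matrices with this property. Thus $\spn N_L$ consists of the symmetric matrices commuting with $P_L$.

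Take $\Theta=\Sym^n$ for the Fantope, and let $\Theta$ be the positive definite cone otherwise. Each $\theta\in\Theta$ with $\lambda_k>\lambda_{k+1}$ lies in $\relint N_L$ for its top-$k$ eigenspace $L$. Conjugating by small rotations shows that every open ball in $\Theta$ meets $\relint N_L$ for all $L$ in a nonempty open subset of the Grassmannian.

\begin{lemma}\label{lem:pca}
Assume~\eqref{eq:class}. Let $\Omega$ be a nonempty open set of $k$-dimensional subspaces, and let $y$ be any map on $\bigcup_{L\in\Omega}N_L$ that is linear on each $N_L$. Then there are a nonempty open $\Omega'\subseteq\Omega$ and a linear $\Lambda$ with $y(\theta)=\Lambda(\theta,s_k(\theta))$ on $\bigcup_{L\in\Omega'}N_L$.
\end{lemma}

\begin{lemma}\label{lem:pcadeg}
A nonzero polynomial vanishing on the graph of $s_k$ over an open ball has degree at least $\binom nk$.
\end{lemma}

The union in Lemma~\ref{lem:pca} contains a neighborhood of $I+P_L$ for each $L\in\Omega'$, so a semialgebraic $B$ is rigid on $\Theta$. Also, $\sigma=s_k$ on $\N(O)$ for every ball $O\subseteq\Theta$: maximizers over $B$ at inputs in $\Theta$ are subgradients of $s_k$, and hence belong to $\F_{n,k}$. Theorem~\ref{thm:main} and Lemma~\ref{lem:pcadeg} now give the affine bound.

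For nonlinear $G$, the linear space $V$ is unavailable. We use~\eqref{eq:slice} instead, at inputs where $\lambda_k=\lambda_{k+1}$. Together with Lemma~\ref{lem:open}, the next lemma gives the general bound.

\begin{lemma}\label{lem:nonlinear}
Assume~\eqref{eq:class}. If a formulation of size $m$, affine or not, has unique multipliers on an open ball in $\Theta$, then $m\ge\binom{n-2}{k-1}$.
\end{lemma}

For the upper bound, let $\mathcal A(\theta)$ act on $\bigwedge^k\R^n$ by $v_1\wedge\dots\wedge v_k\mapsto\sum_i v_1\wedge\dots\wedge\theta v_i\wedge\dots\wedge v_k$. Its eigenvalues are the $\binom nk$ sums of $k$ eigenvalues of $\theta$. The largest is simple exactly when $\lambda_k>\lambda_{k+1}$, that is, when the PCA output is unique.

\subsection{Ky Fan Norms}

Here $\sigma(\theta)$ is the sum of the $k$ largest singular values. Suppose a formulation has unique multipliers on an open ball. Choose a point $US$ in this ball with $U^TU=I_n$ and $S\succ0$, and replace $\psi(z)$ by the symmetric part of $U^T\psi(z)$. The new program at a symmetric input $\theta$ is the old program at $U\theta$. It formulates a set satisfying~\eqref{eq:class}, and it has unique multipliers near $S$. Section~\ref{sec:pca} therefore gives both lower bounds. The almost-everywhere assertion follows because a semialgebraic set with empty interior is null.

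For the upper bound, apply the exterior power construction to $\left[\begin{smallmatrix}0&\theta\\\theta^T&0\end{smallmatrix}\right]$, whose $n$ largest eigenvalues are the singular values of $\theta$.

\subsection{Rotations}\label{sec:rot}

Every $\theta\in\R^{n\times n}$ can be written as $U\diag(s)W^T$ with $U,W\in\SO(n)$ and $s_1\ge\dots\ge s_{n-1}\ge|s_n|$. For $B=\conv\SO(n)$ one has $\sigma(\theta)=\sum_is_i$, attained at the nearest rotation $UW^T$ \citep{spw}. Consequently, for $R\in\SO(n)$,
\[
\N_B(R)=\{RS:\ S\in\Sym^n,\ \lambda_{n-1}(S)+\lambda_n(S)\ge0\}.
\]

\begin{lemma}\label{lem:rot}
For $n\ge3$, the set $\conv\SO(n)$ is rigid on $\R^{n\times n}$. A polynomial $\Phi$ vanishing on the graph of $\sigma$ over an open ball satisfies $\Phi(\theta,\sum_i\epsilon_is_i)=0$ for all $\theta$ and all signs $\epsilon_i$ with product $1$.
\end{lemma}

For generic $\theta$ these $2^{n-1}$ roots are distinct, so Theorem~\ref{thm:main} gives the lower bound. \citet[Theorem 1.1]{spw} construct a linear map $\mathcal A$ into $\Sym^{2^{n-1}}$ with $\sigma=\lambda_1\circ\mathcal A$. Applying the lemma to $\det(tI-\mathcal A(\theta))$ identifies the eigenvalues of $\mathcal A(\theta)$ as the signed sums. The largest is simple exactly when $s_{n-1}+s_n>0$, that is, when the nearest rotation is unique.

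\section{The Polyhedral Case: Top-$k$ Selection}

The diagonal matrices in the Fantope form the hypersimplex $\{x\in[0,1]^n:\sum_ix_i=k\}$, whose layer selects the $k$ largest scores. Its extreme points are isolated, so regularity at one of them need not spread to others. Formulations of polynomial size can indeed be regular on open sets of inputs. The next theorem determines how large those sets can be; its proof is in Appendix~\ref{app:topk}.

\begin{theorem}\label{thm:topk}
Let $n$ be even, $k=n/2$, and let $\theta\in\R^n$ be standard Gaussian. Every affine formulation of the hypersimplex of size at most $m$, where $m\ge2$, satisfies
\begin{equation}\label{eq:prob}
\Pr[M(\theta)\text{ is a singleton}]\le\sqrt{2n}\;\ell^{-n/(4\ell)},\qquad \ell=2\lceil\log m\rceil.
\end{equation}
For large $n$ and $n^3\le m\le2^{n/20}$, the largest probability of regularity among these formulations is
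\[
2^{-\Theta(n\log\log m/\log m)},
\]
with absolute implied constants. A linear program attains this rate.
\end{theorem}

\section{Conclusion}

The explicit dOPT reductions cannot be extended efficiently to the Fantope, Ky Fan cones or the rotation hull by passing to a regular lift. For PCA and rotations we found the exact size at which regularity changes from impossible at every input to possible at all inputs with a unique output.

The bounds concern exact formulations of the feasible set. They do not say that the derivatives are hard to compute, and they leave three approaches open. One can treat the spectral cone as a primitive with its own curvature formula, or handle the singular system directly, as \citet{holmes} do. One can also change the feasible set: for $0<\varepsilon<1/2$ and simple spectrum, replacing $\tr X=k$ by $\tr X=k+\varepsilon$ fixes the trace multiplier, and the resulting solutions give the PCA projector as $2X_\varepsilon-X_{2\varepsilon}$. We have not determined the exact thresholds for Ky Fan norms or for nonlinear formulations.

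\appendix

\section{Preliminaries}

The three facts in this appendix are standard. We include proofs in the form we need.

\begin{lemma}\label{lem:open}
If a formulation is regular at $\theta_0$, then $M(\theta)$ is a singleton for all $\theta$ near $\theta_0$.
\end{lemma}
\begin{proof}
SOSC makes the solution $z^*$ a strict local minimizer \citep[Theorem 3.86]{bs}. Feasible points on a small sphere around $z^*$ are therefore strictly worse than $z^*$, and by compactness this persists for $\theta$ near $\theta_0$. By convexity, such $\theta$ have a solution inside the sphere.

For $g\in\K$ we have $\spn\N_\K(g)=\{\mu:\mu\circ g=0\}$, where $\circ$ is the blockwise Jordan product. This relation is closed in $(\mu,g)$. Normalizing a sequence of violating pairs $(\mu,\nu)$ thus shows that~\eqref{eq:nondeg} persists at feasible points near $z^*$. Nondegeneracy implies Robinson's constraint qualification, so a multiplier exists. Applying~\eqref{eq:nondeg} to the difference of two multipliers gives uniqueness.
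\end{proof}

\begin{lemma}\label{lem:det}
Let $T$ be a linear map such that $D=T^{-1}(\K)$ has nonempty interior. Then some polynomial $p$ of degree at most $m$ is positive on $\inter D$ and zero on $\partial D$.
\end{lemma}
\begin{proof}
Choose $w\in\inter D$, and let $F$ be the face of $\K$ with $Tw\in\relint F$. For every $v$ and small $\varepsilon$, both points $T(w\pm\varepsilon v)$ lie in $\K$, and hence in $F$. So $T$ maps into $\spn F$, and $D=T^{-1}(F)$. By \citet[Theorem 6.7]{rock}, $\inter D=T^{-1}(\relint F)$.

The face $F$ is isomorphic to a product of cones of the same three types, of size at most $m$. The product of their determinants, with $t^2-\|x\|^2$ for a second-order cone, has degree at most $m$. It is positive on $\relint F$ and zero on the rest of $F$. Compose it with $T$.
\end{proof}

\begin{lemma}\label{lem:upper}
Suppose $\sigma(\theta)=\lambda_1(\mathcal A(\theta))$ for a linear map $\mathcal A$ into $\Sym^m$. The constraints $Z\succeq0$, $\tr Z=1$, with $\psi=\mathcal A^*$, form a formulation of $B$. It is regular whenever $\lambda_1(\mathcal A(\theta))$ is simple.
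\end{lemma}
\begin{proof}
The image of the feasible set has support function $\sigma$, so it equals $B$. Let $w$ be a unit top eigenvector. The solution is $Z=ww^T$, with multiplier $\mu=\sigma(\theta)I-\mathcal A(\theta)$ of rank $m-1$. This is strict complementarity. No nonzero multiple of $I$ annihilates $w$, which is~\eqref{eq:nondeg}. The critical directions are $d=wa^T+aw^T$ with $a\perp w$. The SOSC form equals $2\ip{\mu,dZ^\dagger d}=2a^T\mu a$, which is positive for $a\ne0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:linear}}]
Since $M(\theta_0)+M(0)\subseteq M(\theta_0)$, we have $M(0)=\{0\}$. The set $\{(G(z)-g,h(z)):g\in\K,\ z\text{ arbitrary}\}$ is convex and contains $0$. A nonzero supporting functional at $0$ would belong to $M(0)$, so $0$ is an interior point. This is Robinson's constraint qualification, and it makes every $M(\theta)$ nonempty.

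Let $\theta\in\N_B(x)$. For small $\varepsilon>0$ we have $\theta_0-\varepsilon\theta\in\N_B(x)$, so~\eqref{eq:super} gives
\[
\varepsilon M(\theta)+M(\theta_0-\varepsilon\theta)\subseteq M(\theta_0).
\]
Thus $M(\theta)$ is a singleton. By~\eqref{eq:super} its element is additive and positively homogeneous on $\N_B(x)$, so it extends linearly to the span.

Fix a feasible $z$ with $\psi(z)=x$. Stationarity and complementarity at $z$ are linear equations in $(\theta,\mu,\nu)$. They therefore hold for $(\theta,\mu_x(\theta),\nu_x(\theta))$ throughout the span. If also $\mu_x(\theta)\in\K$, then $z$ is a KKT point and hence optimal. This proves~\eqref{eq:slice}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
The graph of $M$ is semialgebraic, and so is the set of inputs where $M$ is a singleton. Suppose this set meets $\Theta$ in positive measure, or the formulation is regular somewhere in $\Theta$. In either case $M$ is single-valued on an open ball $O\subseteq\Theta$, using Lemma~\ref{lem:open} in the second case.

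By Lemma~\ref{lem:linear}, $M$ is single-valued on $\N(O)$ and linear on each of its cones. Rigidity gives an open ball $O'\subseteq\N(O)$ and a linear map $\Lambda=(\Lambda_\mu,\Lambda_\nu)$ with $M(\theta)=\{\Lambda(\theta,\sigma(\theta))\}$ on $O'$. Let $\Gamma$ be the graph of $\sigma$ over $O'$. It lies in no hyperplane, because $\deg_\Theta\sigma>1$. Since $(\theta,t,\Lambda(\theta,t))\in V$ on $\Gamma$, linearity gives the same for all $(\theta,t)$.

The cone $D=\Lambda_\mu^{-1}(\K)$ contains $\Gamma$, so it has nonempty interior. By~\eqref{eq:weak}, it lies in the epigraph of $\sigma$. Hence $\Gamma\subseteq\partial D$, and Lemma~\ref{lem:det} gives $\deg_\Theta\sigma\le m$, a contradiction.
\end{proof}

\section{Details for the Spectral Layers (Section~\ref{sec:apps})}\label{app:apps}

In both rigidity proofs it suffices to treat a scalar $y$. For a vector-valued map we shrink the open set once for each coordinate.

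\subsection{Details on PCA (Section~\ref{sec:pca})}

\begin{lemma}\label{lem:glue}
Let $\Omega$ be a nonempty open set of $j$-dimensional subspaces of $\R^n$, with $j\ge2$. Let $f$ be a function on their union that restricts to a quadratic form on each of them. Then one quadratic form on $\R^n$ agrees with $f$ on every subspace in some nonempty open subset of $\Omega$.
\end{lemma}
\begin{proof}
Choose independent vectors $x_0,d_0$ in some member of $\Omega$. For $(x,d)$ near $(x_0,d_0)$, some member of $\Omega$ contains both $x$ and $d$. Thus $s\mapsto f(x+sd)$ is a polynomial of degree at most two.

Choose a basis $d_1,\dots,d_n$ of $\R^n$ consisting of vectors near $d_0$. On a small box of points $x_0+\sum_is_id_i$, the function $f$ has degree at most two in each $s_i$ separately. By Lagrange interpolation in each variable, it is a polynomial there. Its third derivative in direction $d$ vanishes for an open set of $d$, so its total degree is at most two. Since $f(sx)=s^2f(x)$, this polynomial is a quadratic form.

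If $L\in\Omega$ meets the interior of the box, this form agrees with $f$ on an open subset of $L$, and hence on all of $L$. Such subspaces form a nonempty open set.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:pca}}]
Let $y_L$ be the linear extension of $y|_{N_L}$ to $\spn N_L$. The cone $N_L$ contains $I$, the matrices $xx^T$ for $x\in L$, and the matrices $\|x\|^2I-xx^T$ for $x\in L^\perp$. Therefore
\[
y_L(xx^T)=
\begin{cases}
y(xx^T),&x\in L,\\
\|x\|^2y(I)-y(\|x\|^2I-xx^T),&x\in L^\perp.
\end{cases}
\]
Neither expression on the right depends on $L$. Apply Lemma~\ref{lem:glue} to the first with $j=k$, and then to the second with $j=n-k$. We obtain a nonempty open $\Omega'$ and $F_1,F_0\in\Sym^n$ such that, for $L\in\Omega'$, the value $y_L(xx^T)$ is $x^TF_1x$ on $L$ and $x^TF_0x$ on $L^\perp$. These rank-one matrices span $\spn N_L$, so
\begin{equation}\label{eq:two}
y_L(\theta)=\ip{F_0,\theta}+\ip{F_1-F_0,\,P_L\theta P_L}.
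\end{equation}
Taking $\theta=I$ shows that $\ip{F_1-F_0,P_L}$ is constant on $\Omega'$. By analyticity it is constant on the whole Grassmannian. The $k$ largest and the $k$ smallest eigenvalues of $F_1-F_0$ then have the same sum, which forces $F_1-F_0=\gamma I$. On $N_L$, equation~\eqref{eq:two} becomes $y(\theta)=\ip{F_0,\theta}+\gamma s_k(\theta)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:pcadeg}}]
Let $\Phi$ be the polynomial. The analytic function $\Phi(U\diag(a)U^T,\,a_1+\dots+a_k)$ vanishes on a nonempty open subset of the connected manifold $\SO(n)\times\R^n$. It therefore vanishes for all $(U,a)$, whatever the order of the $a_i$. So every sum of $k$ eigenvalues of $\theta$ is a root of $\Phi(\theta,\cdot)$. For generic $\theta$ these sums are distinct and $\Phi(\theta,\cdot)$ is nonzero.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:nonlinear}}]
Lemmas~\ref{lem:linear} and~\ref{lem:pca} give a nonempty open $\Omega'$ and a linear $\Lambda_\mu$ such that the conic multiplier on $N_L$ is $\Lambda_\mu(\theta,\ip{\theta,P_L})$ for every $L\in\Omega'$. Put $D=\Lambda_\mu^{-1}(\K)$ and fix $L_0\in\Omega'$. The cone $D$ contains the graph of $s_k$ over an open ball $O'$ around $I+P_{L_0}$. By Lemma~\ref{lem:pcadeg} this graph lies in no hyperplane, so $D$ has nonempty interior. Let $p$ be the polynomial from Lemma~\ref{lem:det}.

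For $L\in\Omega'$ and $\theta$ commuting with $P_L$, equation~\eqref{eq:slice} states that
\[
(\theta,\ip{\theta,P_L})\in D\iff\theta\in N_L.
\]
Let the first $k$ columns of $U\in\SO(n)$ span some $L\in\Omega'$, and take $a_1>\dots>a_k=a_{k+1}>\dots>a_n>0$. The matrix $U\diag(a)U^T$ belongs to $N_L$, but leaves it as soon as $a_{k+1}$ increases. The corresponding point of $D$ is therefore on the boundary, and
\[
p(U\diag(a)U^T,\ a_1+\dots+a_k)=0.
\]
By analyticity this holds for all $U\in\SO(n)$ and all $a$ with $a_k=a_{k+1}$. So if $\theta$ has a double eigenvalue $b$, then $p(\theta,\cdot)$ vanishes at $b$ plus the sum of any $k-1$ of the other $n-2$ eigenvalues.

It remains to find such a $\theta$ with $p(\theta,\cdot)\not\equiv0$. The ball $O'$ lies in the interior of the projection of $D$, which is the projection of $\inter D$. Hence $p(\theta,\cdot)\not\equiv0$ for every $\theta\in O'$. The center $I+P_{L_0}$ has a repeated eigenvalue, so $O'$ contains a matrix with one double eigenvalue and generic remaining eigenvalues. This matrix gives $\binom{n-2}{k-1}$ distinct roots.
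\end{proof}

\subsection{Details on Rotations (Section~\ref{sec:rot})}

\begin{lemma}\label{lem:skew}
Let $n\ge3$, and let $q(w,X)=w^TQ(X)w$, where $Q$ is $C^3$ on a ball of skew-symmetric matrices around $0$. If $q(w,X)$ depends only on $(w,Xw)$, then it is given by a quadratic form in $(w,Xw)\in\R^{2n}$.
\end{lemma}
\begin{proof}
Fix $X$, and let $T_j(w,E)$ be the $j$th derivative of $q(w,\cdot)$ at $X$ in direction $E$, for $j\le3$. It is a quadratic form in $w$. The function $q(w,\cdot)$ is constant along directions that annihilate $w$, so $T_j(w,E)$ depends on $E$ only through $Ew$. For $w\ne0$ we may thus replace $E$ by
\[
E_w=\big((Ew)w^T-w(Ew)^T\big)/\|w\|^2,
\]
which has rank at most two and satisfies $E_ww=Ew$. In particular, $|T_j(w,E)|\le C\|w\|^{2-j}\|Ew\|^j$.

If $Ew_0=0$ with $w_0\ne0$, then $T_j(w_0+\varepsilon w,E)=O(\varepsilon^j)$. This expression is a polynomial of degree at most two in $\varepsilon$, with leading coefficient $T_j(w,E)$. Hence
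\begin{equation}\label{eq:T}
T_3(w,E)=0\qquad\text{and}\qquad T_2(w_0+w,E)=T_2(w,E).
\end{equation}
Since $n\ge3$, the matrix $E_w$ is singular, so $T_3(w,E)=T_3(w,E_w)=0$ for every $E$ and every base point $X$. Thus $q(w,X)=q(w,0)+T_1(w,X)+\frac12T_2(w,X)$, with derivatives now taken at $0$. We treat the last two terms in turn.

Write $T_1(w,E)=\ip{E,\omega(w)}$, where $\omega(w)\in\bigwedge^2\R^n$ has quadratic entries. This pairing vanishes when $Ew=0$, so $w\wedge\omega(w)=0$. The Koszul complex of $w_1,\dots,w_n$, with differential $w\wedge\cdot$, is exact at $\bigwedge^j$ for $j<n$. Therefore $\omega(w)=w\wedge Aw$ for a matrix $A$, and $T_1(w,E)$ is bilinear in $(w,Ew)$.

For $w\ne0$ write $T_2(w,E)=\varphi(w,Ew)$, where $\varphi(w,\cdot)$ is a quadratic form on $w^\perp$. Fix $v\ne0$ and independent $w,w'\in v^\perp$. Choose $b\perp v$ with $b^Tw=b^Tw'=1$. Then $E=vb^T-bv^T$ maps both $w$ and $w'$ to $v$, so~\eqref{eq:T} gives $\varphi(w,v)=\varphi(w',v)$. Dependent $w,w'$ can be compared through a third vector, since $\dim v^\perp\ge2$. So $\varphi$ is a function of $v$ alone, and it is a quadratic form on every hyperplane through $0$. Every affine line lies in such a hyperplane. The interpolation argument of Lemma~\ref{lem:glue}, in the standard basis, now shows that $\varphi$ is a quadratic form on $\R^n$.
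\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:rot}}]
An open ball $O$ contains a point $R_0S_0\in\relint\N_B(R_0)$. For $R$ in the open set $\Omega=\{R\in\SO(n):RS_0\in O\}$, the cone $\N_B(R)$ is one of those forming $\N(O)$. On it, write $y(RS)=\ip{Y(R),S}$ with $Y(R)$ symmetric. The map $Y$ is semialgebraic, so it is $C^3$ near some point of $\Omega$. After rotating the inputs, we may assume that this point is $I$.

\emph{Rank-one inputs.} Parameterize $R=(I+X)(I-X)^{-1}$ by a small skew-symmetric $X$. Put $x=w-Xw$, so that $Rx=w+Xw$. Since $Rxx^T\in\N_B(R)$,
\[
x^TY(R)x=y\big((w+Xw)(w-Xw)^T\big),
\]
which depends only on $(w,Xw)$. By Lemma~\ref{lem:skew} it is a quadratic form in $(w,Xw)$, and hence in $(x,Rx)$. So there are a matrix $A$ and $F_0,F_1\in\Sym^n$ such that, for $R$ near $I$ and $RS\in\N_B(R)$,
\begin{equation}\label{eq:rot}
y(RS)=\ip{A,RS}+\ip{F_0,S}+\ip{F_1,RSR^T}.
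\end{equation}

\emph{Reflections.} For a unit vector $x$, the orthogonal matrix $H=R(I-2xx^T)$ also lies in $\N_B(R)$, and $Rx=-Hx$. Equation~\eqref{eq:rot} gives
\[
y(H)=\ip{A,H}+\tr(F_0+F_1)-2x^T(F_0+H^TF_1H)x.
\]
This holds on the nonempty open set of pairs $(H,x)$ for which $H(I-2xx^T)$ is near $I$. The left side is independent of $x$, so $F_0+H^TF_1H$ is a multiple of $I$ for an open set of orthogonal $H$. Its trace is fixed, so $H^TF_1H$ is constant on that set. Then $F_1$ commutes with all skew-symmetric matrices and is a multiple of $I$. The same follows for $F_0$. As $\tr S=\sigma(RS)$, equation~\eqref{eq:rot} becomes $y(\theta)=\ip{A,\theta}+\gamma\sigma(\theta)$. By polar decomposition this holds on a neighborhood of $I$, which proves rigidity.

\emph{Roots.} The analytic function $\Phi(U\diag(s)W^T,\sum_is_i)$ vanishes on a nonempty open subset of $\SO(n)^2\times\R^n$, and hence everywhere. Replacing $U$ by $U\diag(\epsilon)$ and $s_i$ by $\epsilon_is_i$ leaves $\theta$ unchanged and gives the asserted roots.
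\end{proof}

\section{Proof of Theorem~\ref{thm:topk}}\label{app:topk}

Almost surely, $\theta$ lies in the interior of the normal cone of one vertex $u\in\{0,1\}^n$, and this vertex is uniformly distributed. We use $2^j/\sqrt{2j}\le\binom j{j/2}\le2^j/\sqrt j$ for even $j\ge2$.

\subsection{The Upper Bound on the Probability}

Let $\mathcal U$ be the set of vertices $u$ for which $M$ is a singleton somewhere in $\inter\N_B(u)$. To prove~\eqref{eq:prob}, it suffices to show that $|\mathcal U|\le2^n\ell^{-n/(4\ell)}$. Assume $\mathcal U\neq\emptyset$.

\paragraph{Step 1: the form of the multipliers.}
For $u\in\mathcal U$, Lemma~\ref{lem:linear} gives a linear map $y_u$ on $\R^n$ that equals the multiplier on $\N_B(u)$. This cone contains $(2u_i-1)e_i$, so $y_u(e_i)$ depends only on $u_i$. Thus there are vectors $a_i,b_i$, independent of $u$, with
\[
y_u(\theta)=\sum_i\theta_i(a_i+u_ib_i).
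\]
Every normal cone contains the all-ones vector $\mathbf 1$, so $\sum_iu_ib_i$ is constant on $\mathcal U$.

The subspace $\{w:\ip{w,u}\text{ is constant on }\mathcal U\}$ is rational and contains $\mathbf 1$. Let $A$ be an integer matrix with this row space, and let $A_1,\dots,A_n\in\mathbb Z^d$ be its columns. Then $Au$ is constant on $\mathcal U$, and one linear map sends each $A_i$ to $(1,b_i)$. Write $\rho(J)$ for the rank of the columns indexed by $J$.

\paragraph{Step 2: small rank allows few vertices.}
We claim that if the vertices in $\mathcal U'\subseteq\mathcal U$ agree outside $J$, then
\begin{equation}\label{eq:count}
|\mathcal U'|\le m^{\rho(J)}.
\end{equation}
Assume $|\mathcal U'|\ge2$. Let $V'\subseteq V$ be the span of the points $(\theta,\ip{\theta,u},y_u(\theta))$ with $u\in\mathcal U'$ and $\theta\in\N_B(u)$. By Step 1, each such point is a fixed linear function of $(\theta,\sum_{i\in J}\theta_iu_iA_i)$. So $\dim V'\le n+\rho(J)$. The projection of $V'$ to $x=(\theta,t)$ contains two different hyperplanes, so it is onto. We can therefore give $V'$ coordinates $(x,w)\in\R^{n+1}\times\R^\kappa$ with $\kappa+1\le\rho(J)$.

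Let $D\subseteq V'$ be the cone defined by $\mu\in\K$. It spans $V'$, so Lemma~\ref{lem:det} supplies a polynomial $p(x,w)$. Since $M(0)=\{0\}$, the only point of $D$ with $x=0$ is $0$. Hence $\|w\|\le C\|x\|$ on $D$. Let $\bar D$ be the projection of $D$, and for $x\in\inter\bar D$ define
\[
v(x)=\max\{p(x,w):(x,w)\in D\}.
\]
This maximum is positive, so it is attained in $\inter D$, at a point where $\nabla_wp=0$. Points of $D$ above $\partial\bar D$ lie in $\partial D$, so $v(x)\to0$ as $x$ approaches a point of $\partial\bar D$.

Consider the complex variety $\{(x,w,v):\nabla_wp=0,\ v=p\}$. We use three facts from \citet{heintz}, where degree means the sum of the degrees of the irreducible components. A variety defined by $\kappa+1$ equations of degree at most $m$ has degree at most $m^{\kappa+1}$. The closure of a linear image has no larger degree. A proper subvariety of degree $\delta$ lies in a hypersurface of degree at most $\delta$.

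For each $x$, the polynomial $p(x,\cdot)$ has finitely many critical values. So the projection of our variety to $(x,v)$ is not dense. It follows that some nonzero $\Phi$ of degree at most $m^{\kappa+1}$ satisfies $\Phi(x,v(x))=0$ on $\inter\bar D$. Since $v(x)>0$, we may divide by a power of $v$ and assume $\Phi(\cdot,0)\not\equiv0$. By continuity, $\Phi(\cdot,0)$ vanishes on $\partial\bar D$. By~\eqref{eq:weak}, this boundary contains a relatively open part of the hyperplane $t=\ip{\theta,u}$ for each $u\in\mathcal U'$. Each hyperplane contributes a linear factor, which proves~\eqref{eq:count}.

\paragraph{Step 3: large rank also allows few vertices.}
Choose index sets $J_1,\dots,J_\ell$ successively, each indexing a maximal independent set among the columns not yet chosen. Let $q=\sum_j|J_j|$, and let $J$ index the remaining columns. The sizes $|J_j|$ are nonincreasing, so $\rho(J)\le|J_\ell|\le q/\ell$.

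If $q\le n/2$, split $\mathcal U$ according to the $q$ coordinates outside $J$. By~\eqref{eq:count},
\[
|\mathcal U|\le2^qm^{q/\ell}\le2^{3q/2}\le2^{3n/4}\le2^n\ell^{-n/(4\ell)}.
\]
If $q>n/2$, we use that $Au$ is constant on $\mathcal U$. Following \citet{halasz} and \citet{fjz}, Fourier inversion and H\"older's inequality give
\[
\frac{|\mathcal U|}{2^n}\le\int_{[0,1]^d}\prod_{i=1}^n|\cos\pi\ip{s,A_i}|\,ds
\le\prod_{j=1}^\ell\Big(\int_{[0,1]^d}\prod_{i\in J_j}\cos^\ell\pi\ip{s,A_i}\,ds\Big)^{1/\ell}.
\]
For linearly independent integer vectors $A_i$, the phases $\ip{s,A_i}\bmod1$ are independent and uniform. The right side therefore equals $\big(2^{-\ell}\binom\ell{\ell/2}\big)^{q/\ell}\le\ell^{-n/(4\ell)}$. This proves~\eqref{eq:prob}.

In the stated range of $m$, and for $n\ge128$, we have $4\le\ell\le n/8$. Then $(n/\ell)\log\ell\ge8\log(n/8)\ge4\log(2n)$. So the right side of~\eqref{eq:prob} is at most $\ell^{-n/(8\ell)}=2^{-\Omega(n\log\log m/\log m)}$.

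\subsection{A Linear Program Attaining the Rate}

Let $b$ be the largest even integer with $(n2^b)^2\le m$. In the stated range, $b=\Theta(\log m)$. Partition the coordinates into $r=\lceil n/b\rceil$ blocks of even sizes $n_j\le b$. For a subset $S$ of block $j$, put $\delta_{j,S}=|S|-n_j/2$. The hypersimplex is the set of all $\sum_{j,S}w_{j,S}\mathbf 1_S$ with
\[
w\ge0,\qquad\ip{\delta,w}=0,\qquad\sum_Sw_{j,S}=1\quad(j=1,\dots,r).
\]
The cone defined by the first two conditions is generated by the vectors $e_\alpha$ with $\delta_\alpha=0$ and the vectors $|\delta_\beta|e_\alpha+\delta_\alpha e_\beta$ with $\delta_\alpha>0>\delta_\beta$. There are at most $(n2^b)^2\le m$ generators. Write $w$ as their combination with coefficients $z\ge0$, and keep only the $r$ block equations. This is a linear formulation of size at most $m$.

Suppose the unique optimal vertex $u$ selects exactly half of each block. In each block, $w$ must be concentrated on the subset selected by $u$, and this subset has $\delta=0$. So the optimal $z$ is unique. It has $r$ positive entries, whose columns in the block equations form the identity matrix. Hence it is nondegenerate, and the multiplier is unique. Every solvable linear program has a strictly complementary primal--dual solution, so this unique pair is one. The only critical direction is then $0$, and SOSC holds.

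The formulation is therefore regular with probability at least
\[
\prod_{j=1}^r\binom{n_j}{n_j/2}\Big/\binom n{n/2}\ \ge\ (2b)^{-r/2}\ =\ 2^{-O(n\log\log m/\log m)}.
\]
This completes the proof of Theorem~\ref{thm:topk}.\qed

\end{document}
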